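# A Threshold at Half Missingness for Byzantine-Robust Sparse Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when Byzantine-robust sparse regression with missing covariates can attain the rate known for complete Gaussian data. Each covariate is observed independently with a fixed probability $q$. The design is nondegenerate, the coefficient norm is bounded, and the noise is symmetric and independent of the design. Nodes hold $n$ records each, and a fraction $\alpha\le1/4$ may be Byzantine. If $q\ge1/2$, a bounded first moment suffices for the complete-data rate, whose contamination term is $\alpha/\sqrt n$. If $q<1/2$, no estimator attains that rate uniformly under any finite number of moments, or under sub-Gaussian tails, even with Gaussian noise. For $k\ge2$ moments, $q\le1/9$, and sparsity at least a constant times $\log(n/\alpha)$, the additional minimax error is $(\alpha/n)^{1-1/k}$ up to logarithmic factors as $\alpha/n\to0$. The upper bounds place no limit on communication or computation.

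## 1. Introduction

In distributed regression, some workers may send false reports while the honest workers hold incomplete records. Wu, Liang and Shi (2026) treat both problems by trimming gradients that have been corrected for missingness. Suppose there are $m$ nodes, $N=mn$ records, $s$ relevant covariates, and a Byzantine fraction $\alpha\le1/4$. For a fixed observation probability $q$ and large enough $n$, their error bound has order $\sqrt s\,(N^{-1/2}+\alpha/\sqrt n)$ up to logarithmic factors. It assumes sub-Gaussian covariates and noise. We ask whether the extra factors and the tail assumption can be removed.

With complete records and symmetric noise, an extreme record can be downweighted without biasing the estimating equation. Missing covariates interfere with this step. A weight can depend only on the observed entries, and the unobserved entries may also be extreme. Limiting the influence of Byzantine workers can therefore conflict with correcting for missingness.

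We show that this conflict arises exactly when $q<1/2$, for nondegenerate designs, bounded coefficients, and independent symmetric noise. For $q\ge1/2$, the minimax error has the complete-data order
$$\sqrt{s\log(ep/s)/N}+\alpha/\sqrt n,$$
capped at one. This needs only a first moment and holds for every $n\ge1$. For each $q<1/2$, we construct designs on which this rate fails for every protocol, although the noise is standard Gaussian. For fixed $n$ and $\alpha\to0$, the loss is a power of $1/\alpha$ under any finite number of moments, with sparsity of order $\log(1/\alpha)$. Under sub-Gaussian tails, the loss is $\sqrt{\log(1/\alpha)}$ up to iterated logarithms.

Section 2 reviews earlier work and states the model. Section 3 gives the estimator and its error bounds, and Section 4 gives the lower bounds. Section 5 lists what remains open. All proofs are in the Supplementary Material below.

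## 2. Related Work and Preliminaries

### 2.1 Related Work

Loh and Wainwright (2012) analyze the moment correction used by Wu, Liang and Shi (2026). Wang et al. (2019) and Risebrow and Berrett (2026) study its minimax optimality for sub-Gaussian designs without attacks. Ray Choudhury et al. (2026) construct unbiased estimating functions for logistic regression with bounded, incomplete covariates. Hu and Reingold (2021) estimate a mean from incomplete data with outliers. Caramanis, Kalavasis and Kouridakis (2026) study sub-Gaussian regression when the missingness mechanism is contaminated.

For complete data, Gao (2020) obtains error linear in the contamination fraction by regression depth. The scale $\alpha/\sqrt n$ for untrusted batches appears in Qiao and Valiant (2018) and Yin et al. (2018). Bakshi and Prasad (2021) obtain the exponent $1-1/k$ for complete data with $k$ moments, where the noise need not be symmetric. In our lower bound the noise is Gaussian, and the same exponent is caused by missingness.

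The closest mathematical precedent is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) show that estimating the probability of a binary string has a transition at erasure probability $1/2$. We use their weights and their generating-function view of erasures. Their lower bound does not directly apply to regression coefficients, which pairwise marginals determine whenever second moments exist. Our construction adds a telescoping identity, related to examples in which marginals do not determine the mean of a sum (Simons, 1977; Puccetti et al., 2019).

### 2.2 Model and Attacks

There are $m$ nodes, and node 1 is a trusted master. Each honest node holds $n$ IID records $(Y,M,M\odot X)$ from
$$Y=X^\top\theta^\star+\varepsilon,\qquad \theta^\star\in\Theta=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|_2\le2\},$$
where $1\le s\le p$. The mask $M$ has independent Bernoulli$(q)$ coordinates and is independent of $(X,\varepsilon)$. At most $b=\alpha m$ workers are Byzantine, with $\alpha\le1/4$. Their identities do not depend on the data, but their messages may depend on all honest data.

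For $k\ge1$ and a fixed $K\ge10\sqrt k$, the class $\mathcal P_k$ contains the laws for which $\varepsilon$ is symmetric and independent of $X$, and
$$\|\varepsilon\|_{L_k}\le K,\qquad \|v^\top X\|_{L_k}\le K,\qquad \mathbb P(|v^\top X|\ge1/K)\ge1/K$$
for every $2s$-sparse unit vector $v$. The class $\mathcal P_{\rm sg}$ uses the sub-Gaussian norm $\psi_2$ in place of $L_k$, with $K\ge10$. Each class is contained in $\mathcal P_1$ with the same $K$. Wu, Liang and Shi (2026) require only $\mathbb E(X\varepsilon)=0$, so our upper bounds assume more about the structure of the noise.

The minimax error $\mathcal R(\mathcal P)$ is the infimum of all $r$ for which some protocol satisfies $\mathbb P(\|\widehat\theta-\theta^\star\|_2>r)\le1/10$ for every law in $\mathcal P$ and every attack. A protocol may use $q,s,b,k,K$ and any amount of communication. Write
$$d=s\log(ep/s),\qquad \rho=\sqrt{d/N}+\alpha/\sqrt n,\qquad \rho_0=N^{-1/2}+\alpha/\sqrt n.$$
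Positive constants $c,C$ depend only on $(q,k,K)$ and may change between occurrences.

### 2.3 Missingness Correction

Wu, Liang and Shi (2026, Section S2.1) write coordinate $l$ of the corrected score at $\theta^\star$ as
$$\frac{M_l}{q}X_l\Big\{\sum_{j\ne l}(M_j/q-1)X_j\theta_j^\star-\varepsilon\Big\}.$$
At $q=1/2$, the factors $M_j/q-1$ are random signs. The score is then symmetric, so clipping leaves it unbiased. A larger $q$ can be reduced to $1/2$ by deleting entries. This observation suggests the threshold studied here.

We need one known result. Put $\beta=\min\{1,q/(1-q)\}$, with $\beta=1$ at $q=1$. For every $\eta\in(0,1)$, there are real weights $w_0,\dots,w_{2s}$ with
$$\max_i|w_i|\le\eta^{1-1/\beta},\qquad \big|\mathbb E\,w_{\mathrm{Bin}(j,q)}-\mathbf 1\{j=0\}\big|\le\eta\quad(0\le j\le2s).\tag{2.1}$$
This is Proposition 9 of Polyanskiy, Suresh and Wu (2017), combined with their duality (16)–(20). The weights $w_i=(1-1/q)^i$ have zero bias, and they are bounded by one when $q\ge1/2$.

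## 3. Algorithm and Theory

### 3.1 Bounded Scores

The estimator compares candidates in pairs. For distinct $u,u'\in\Theta$, put
$$r=\|u'-u\|_2,\quad v=\frac{u'-u}{r},\quad \bar u=\frac{u+u'}2,\quad a=\frac{q}{20K^2},\quad h_l=a(|v_lX_l|+|\bar u_lX_l|).$$
Call coordinate $l$ large if $h_l>q$, and let $I\le2s$ count the observed large coordinates. For $|t|\le1$ and $0\le\sigma\le1$, define
$$F_\sigma(t)=w_I\prod_{l:\,M_l=1,\ h_l\le q}\frac{(1-h_l^2/q)\exp\{\mathrm ia(tv_l-\sigma\bar u_l)X_l\}-(1-q)}{q}.\tag{3.1}$$
Let $\chi$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$, and set $G_\sigma=\mathrm i\int F_\sigma(t)\chi'(t)\,dt$. The first score is
$$f_1=\operatorname{Im}\{e^{\mathrm i\sigma aY}G_\sigma\}.$$

For the second score, place each observed coordinate in a set $A$ independently with probability $1/2$. Compute $\widetilde G_0$ as above, with mask $A$ and with $q/2$ in place of $q$. Then set
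$$f_2=\Big\{Y-\sum_{l\in A}\bar u_lX_l-\frac{2-q}{q}\sum_{l\notin A}M_l\bar u_lX_l\Big\}\operatorname{Re}\widetilde G_0.$$

**Lemma 1 (Score separation).** *There are constants $\sigma,c_1>0$ with the following property on $\mathcal P_1$. Let $f$ be $f_1$ with weight bias $\eta\le c_1r$, or $f_2$ with $\eta=c_1$. If $\|\theta^\star-u'\|_2\le c_1r$, then $cr\le\mathbb Ef\le Cr$. If $\|\theta^\star-u\|_2\le c_1r$, then $cr\le-\mathbb Ef\le Cr$.*

### 3.2 Robust Tests

Workers send their records to the master, which replaces any malformed message by fixed records. Suppose a score satisfies $|f|\le B$ on all possible records, $\mathbb Ef^2\le V$, and $|\mathbb Ef|\ge\mu$. The master determines the sign of $\mathbb Ef$ in one of two ways.

If $n\mu^2\ge32V$, it takes a majority vote among the signs of the node sums. Otherwise, it adds the scores of each node in order, stopping early if the partial sum reaches $C\sqrt{nV}$ in absolute value. It returns the sign of the total of these stopped sums. Stopping bounds each node's contribution, and Wald's identity preserves the sign of its mean.

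The following selection rule is that of Le Cam (1973) and Birgé (2006).

**Algorithm 1 (Estimation by pairwise tests).**

1. Given a target radius $r_*$, take a maximal $c_1r_*$-separated subset of $\Theta$.
2. Test each pair $u,u'$ at distance at least $r_*$. A positive sign eliminates $u$; any other outcome eliminates $u'$.
3. Return a candidate that was never eliminated, or zero if there is none.

### 3.3 Upper Bounds

**Theorem 1 (Attainable error).** *Let $0<q\le1$, $0<\delta<1$, and $\rho_\delta=\sqrt{\{d+\log(1/\delta)\}/N}+\alpha/\sqrt n$. With suitable scores and radius, Algorithm 1 satisfies the following bounds with probability at least $1-\delta$, under every attack.*

*(i) On $\mathcal P_1$, the error is at most $C\rho_\delta^{\beta}$. For $q<1/2$, the zero-bias weights give the alternative bound $C\{(1-q)/q\}^{2s}\rho_\delta$.*

*(ii) On $\mathcal P_k$ with $k\ge2$, it is at most $C\{\rho_\delta+(\alpha/n)^{1-1/k}\}$.*

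*(iii) On $\mathcal P_{\rm sg}$, it is at most $C\{\rho_\delta+(\alpha/n)\sqrt{\log(n/\alpha)}\}$, where the last term is zero if $b=0$.*

For $q\ge1/2$, part (i) gives $C\rho_\delta$ on every class, with no condition on the local sample size.

## 4. Statistical Limits

### 4.1 Hidden Shifts

We first outline the construction. Add rare clusters of values to Gaussian covariates, so that each cluster contributes its sum to the response. A value $x$ is seen with probability $q$, so its observed count has generating function $1-q+qz_x$. Mixing repetitions of a tuple $\mathbf x$ with signed weights produces a polynomial in
$$\exp\Big(t\sum_{x\in\mathbf x}x\Big)\prod_{x\in\mathbf x}(1-q+qz_x),$$
where $t$ marks the response.

When $q<1/2$ and $|z_x|\le1$, a product of two such factors avoids the half-line $(-\infty,0]$. The polynomial can then approximate the logarithm, which separates the tuple into one term per value. Along a chain of tuples, these terms cancel except at the last value. What remains imitates a shift of the response and can offset a change in one coefficient. Byzantine workers conceal the small discrepancy at the end of the chain.

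### 4.2 Lower Bounds

**Theorem 2 (Unavoidable error).** *For each $q\in(0,1/2)$ there is a finite $\kappa=\kappa(q)>0$, equal to $3q/(1-6q)$ when $q<1/6$, for which the following hold. In (i)–(iii), assume $b\ge1$ and $\ell:=\log(n/\alpha)\ge C$.*

*(i) If $k\ge1$ and $s\ge C\ell$, then*
$$\mathcal R(\mathcal P_k)\ge(\alpha/n)^{1-1/(k+\kappa+1)}\,\ell^{-C}.$$

*(ii) If $q<2\sqrt3-3\approx0.464$, $k\ge\kappa+1$, and $s\ge C\ell$, then*
$$\mathcal R(\mathcal P_k)\ge(\alpha/n)^{1-1/k}\,\ell^{-C}.$$

*(iii) If $s\ge C\log\ell$, then*
$$\mathcal R(\mathcal P_{\rm sg})\ge(\alpha/n)\sqrt\ell\,(\log\ell)^{-C}.$$

*(iv) Let $1\le k<2$, $b\ge0$, $\ell_0:=\log(1/\rho_0)\ge C$, and $s\ge C\ell_0$. Then*
$$\mathcal R(\mathcal P_k)\ge\rho_0^{\gamma}\,\ell_0^{-C},\qquad \gamma=\frac{k+\kappa}{1+k/2+\kappa}<1.$$
*For $k=1$ and $q<1/6$, this holds with $\gamma=3q/(1-3q)$.*

*All four bounds hold already for centered covariates and $\varepsilon\sim N(0,1)$.*

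Logarithmic sparsity is needed for a polynomial loss, by the alternative bound in Theorem 1(i). Some restriction on $k$ is also needed in (ii). For $n=1$ and large $m$, Theorem 1(i) gives error $C\alpha^{q/(1-q)}$, which has smaller order than $\alpha^{1-1/k}$ when $k<(1-q)/(1-2q)$.

**Corollary 1 (Threshold).** *Let $\mathcal P$ be $\mathcal P_{\rm sg}$ or any $\mathcal P_k$. If $q\ge1/2$, then $\mathcal R(\mathcal P)\asymp\min\{1,\rho\}$ for all $(m,n,b,s,p)$. If $q<1/2$, then $\mathcal R(\mathcal P)/\rho$ is unbounded over these parameters. In the latter case, $\mathcal R(\mathcal P_k)/\rho$ is not bounded by any polynomial in $s$ and $\log(Np)$.*

Thus, for $q<1/2$, no method can extend the error bound of Wu, Liang and Shi (2026) from sub-Gaussian designs to all designs with a given finite number of moments.

**Corollary 2 (Rates below the threshold).** *Under the conditions of Theorem 2(ii) with $k\ge2$, the error $\mathcal R(\mathcal P_k)$ has order*
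$$\min\{1,\ \rho+(\alpha/n)^{1-1/k}\}$$
*up to a factor $\ell^C$. This covers every $k\ge2$ when $q\le1/9$. For every $q<1/2$, under the conditions of Theorem 2(iii), the error $\mathcal R(\mathcal P_{\rm sg})$ has order*
$$\min\{1,\ \rho+(\alpha/n)\sqrt\ell\}$$
*up to a factor $(\log\ell)^C$.*

For $k\ge2$, the additional term exceeds $\alpha/\sqrt n$ when $\alpha<n^{1-k/2}$. It vanishes without attacks, so it comes from missingness and contamination together. For $k<2$, Theorem 2(iv) shows that the threshold appears even without attacks.

## 5. Discussion

The location of the threshold is exact, but the exponent below it is not determined in all cases. With $k\ge2$ moments, the bounds leave a gap when $k<\kappa+1$ or $2\sqrt3-3\le q<1/2$. With one moment, $q<1/6$, and logarithmic dimension, the exponent of $\rho_0$ lies between $q/(1-q)$ and $3q/(1-3q)$. We have not tracked how the constants depend on $q$.

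The lower bounds apply to every protocol. Algorithm 1 transmits the records and searches an exponentially large set. Whether its accuracy for $q\ge1/2$ can be reached in polynomial time with short messages is not settled here.

# Supplementary Material

## S1. Guide and Notation

Section S2 proves the upper bounds and Section S3 the lower bounds. Their auxiliary symbols are separate. We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a polynomial, $\|P\|_1$ is the sum of the absolute values of its coefficients. The principal logarithm is $\operatorname{Log}$.

## S2. Proofs of Upper Bounds

### S2.1 Score Identities

If $|y|\le h\le q$, then
$$|(1-h^2/q)e^{\mathrm iy}-(1-q)|^2\le(q-h^2/q)^2+h^2\le q^2.$$
Each fraction in (3.1) therefore has modulus at most one. The density $\chi$ is unimodal and bounded by 2, so $\int|\chi'|\le4$ and $|G_\sigma|\le4\max_i|w_i|$.

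Integration by parts gives
$$g(y):=\mathrm i\int e^{\mathrm ity}\chi'(t)\,dt=y\Big\{\frac{\sin(y/4)}{y/4}\Big\}^4.$$
Hence $|g|\le4$, $|y^3g(y)|\le256$, and $yg(y)\ge0$. Also $yg(y)\ge y^2/2$ for $|y|\le1$.

Let $W=\prod_l(1-h_l^2/q)$ if no coordinate is large, and $W=0$ otherwise. Averaging over the mask of a coordinate that is not large gives the factor $(1-h_l^2/q)\exp\{\mathrm ia(tv_l-\sigma\bar u_l)X_l\}$. The count $I$ depends only on the other masks. With $T=av^\top X$, (2.1) yields
$$\big|\mathbb E(G_\sigma\mid X,Y)-Wg(T)e^{-\mathrm i\sigma a\bar u^\top X}\big|\le4\eta.\tag{S2.1}$$
This conditional mean depends only on $X$.

For a $2s$-sparse vector $z$, Khintchine's inequality with independent random signs $\xi_l$ gives
$$\mathbb E\|z\odot X\|_2\le\sqrt2\,\mathbb E\Big|\sum_l\xi_lz_lX_l\Big|\le\sqrt2K\|z\|_2.$$
Thus $\mathbb P(\|h\|_2>q/2)\le9aK/q$, while $\mathbb P(|T|>1)\le aK$. These probabilities sum to at most $1/(2K)$, and $\|h\|_2\le q/2$ implies $W\ge1/2$. With probability at least $1/(2K)$, we therefore have $W\ge1/2$ and $a/K\le|T|\le1$. It follows that
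$$\mathbb E\{WTg(T)\}\ge c_0:=a^2/(8K^3).\tag{S2.2}$$

*Proof of Lemma 1.* Suppose $\theta^\star=u'+e$ with $\|e\|_2\le c_1r$ and $c_1<1/4$. Then $e$ is $2s$-sparse, and $D:=(\theta^\star-\bar u)^\top X$ satisfies
$$D=rT/(2a)+e^\top X,\qquad \mathbb E|e^\top X|\le Kc_1r,\qquad \mathbb E|D|\le Kr.$$
By (S2.1) and the symmetry and independence of the noise, $\mathbb Ef_1$ is within $4\eta$ of
$$\mathbb E\cos(\sigma a\varepsilon)\cdot\mathbb E\{Wg(T)\sin(\sigma aD)\}.$$
The first factor lies in $[1/2,1]$. Using $|\sin x-x|\le|x|^3/6$, $r\le4$, and $\sigma^2=c_0/384$, we obtain
$$\mathbb E\{Wg(T)\sin(\sigma rT/2)\}\ge\sigma rc_0/2-6\sigma^3r^3\ge\sigma rc_0/4.$$
The sine is Lipschitz and $\sigma aK\le1$, so $\mathbb Ef_1\ge\sigma rc_0/8-8c_1r$. Also $|\mathbb Ef_1|\le4r+4\eta$.

Given $A$, each other coordinate is observed independently with probability $q/(2-q)$. The braces in $f_2$ therefore have conditional mean $D+\varepsilon$ given $(X,Y,A)$. Apply (S2.1) and (S2.2) with $q/2$ and the corresponding $a,c_0$. This gives
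$$\mathbb Ef_2\ge c_0r/(2a)-8Kc_1r,\qquad |\mathbb Ef_2|\le5Kr.$$
A small $c_1$ proves both claims. For $\theta^\star$ near $u$, the leading terms change sign. ∎

### S2.2 Stopped Sums

**Lemma S1 (Sign test).** *Suppose $|f|\le B$ on all records, $\mathbb Ef^2\le V$, $\mu\le|\mathbb Ef|\le A_0\mu$, and $\mu B\le V$. If*
$$\mu\ge C\alpha\big(\sqrt{V/n}+B/n\big),$$
*the test of Section 3.2 is correct under every attack, outside an event of probability at most $\exp(-cN\mu^2/V)$. The constants depend only on $A_0$.*

*Proof.* By symmetry, assume $\mu_0=\mathbb Ef>0$.

Let $n\mu^2\ge32V$. By Bernstein's inequality, an honest node sum is nonpositive with probability at most $\exp\{-n\mu^2/(4V)\}$. An error requires at least $m/4$ such nodes. Its probability is at most
$$2^m\exp\{-N\mu^2/(16V)\}\le\exp\{-N\mu^2/(32V)\}.$$

Now let $n\mu^2<32V$, so $n\mu_0\le6A_0\sqrt{nV}$. Use the stopping level $\lambda=(6A_0+2)\sqrt{nV}$. For an honest node, let $\tau\le n$ be the stopping time and $S$ the stopped sum. Kolmogorov's maximal inequality gives $\mathbb P(\tau<n)\le1/4$. Wald's identities give
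$$\mathbb ES=\mu_0\mathbb E\tau\ge3n\mu/4,\qquad \mathbb ES^2\le2nV+2n^2\mu_0^2\le CnV.$$
Every node contributes at most $\lambda+B$ in absolute value. The Byzantine total is therefore at most $\alpha m(\lambda+B)\le N\mu/4$ in absolute value, while the honest total has mean at least $N\mu/2$. Since $(\lambda+B)\mu\le CV$, Bernstein's inequality bounds the probability of a downward deviation $N\mu/4$ by $\exp(-cN\mu^2/V)$. ∎

### S2.3 Candidate Selection

*Proof of Theorem 1.* Take $r_*$ to be a large constant times the claimed rate. Let $u^*$ be a candidate within $c_1r_*$ of $\theta^\star$. Lemma 1 applies to every test involving $u^*$. For a competitor at distance $r\ge r_*$, use Lemma S1 with $\mu=cr$ as follows.

For (i), use $f_1$ with $\eta=c_1r$, $B=Cr^{1-1/\beta}$, and $V=B^2$. The required condition follows from $r^{1/\beta}\ge C\alpha/\sqrt n$, and the error probability is at most $\exp(-cNr^{2/\beta})$. With zero-bias weights, take $B=4\{(1-q)/q\}^{2s}$. The same statements then hold with $r/B$ in place of $r^{1/\beta}$.

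For (ii), condition on $M$ and $A$. The braces in $f_2$ equal $Y$ minus a $2s$-sparse linear form with bounded coefficient norm. Since $|\widetilde G_0|\le C$, we have $\|f_2\|_{L_k}\le C$. Clipping at $B=Cr^{-1/(k-1)}$ changes the mean by at most half the margin in Lemma 1. Because $k\ge2$, we have $rB\le C$ and can take $V=C$. The required condition follows from $r\ge C\{\alpha/\sqrt n+(\alpha/n)^{1-1/k}\}$, and the error probability is at most $\exp(-cNr^2)$.

For (iii), the same argument gives $\|f_2\|_{\psi_2}\le C$. Clip at $B=C\sqrt{\log(8/r)}$ and take $V=C$. The condition follows from $r\ge C\{\alpha/\sqrt n+(\alpha/n)\sqrt{\log(n/\alpha)}\}$.

In each case, a test at distance between $2^jr_*$ and $2^{j+1}r_*$ fails with probability at most $\exp[-C_*4^j\{d+\log(1/\delta)\}]$. Here $C_*$ can be made arbitrarily large through $r_*$. A volume bound shows that there are at most
$$\binom ps(1+2^{j+2}/c_1)^s\le e^{C(j+1)d}$$
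such competitors. Summing over $j\ge0$, we find that $u^*$ wins all its tests with probability at least $1-\delta$. On this event $u^*$ survives, and every survivor is within $r_*$ of it. ∎

## S3. Proofs of Lower Bounds

### S3.1 Two-Point Reduction

We adapt the mixture argument of Chen, Gao and Ren (2018) to a trusted master.

**Lemma S2 (Two laws).** *Let two laws in $\mathcal P$ have coefficient vectors at distance $\Delta$ and record distributions $Q_0,Q_1$. If $\mathrm{TV}(Q_0,Q_1)\le\alpha/(20n)$ or $\mathrm{Hel}(Q_0,Q_1)\le\rho_0/40$, then $\mathcal R(\mathcal P)\ge\Delta/2$.*

*Proof.* The $j$-fold products have total variation distance at most $\min\{j\,\mathrm{TV},\sqrt j\,\mathrm{Hel}\}$. Hence either $\mathrm{TV}(Q_0^N,Q_1^N)\le1/20$, which proves the claim without an attack, or
$$0<t:=\mathrm{TV}(Q_0^n,Q_1^n)\le\alpha/20.$$
In the second case, under law $i$, make each worker Byzantine independently with probability $t/(1+t)$. Such a worker follows the protocol on a batch drawn from $(Q_{1-i}^n-Q_i^n)_+/t$. Every worker's batch then has law $\max(Q_0^n,Q_1^n)/(1+t)$ under both hypotheses. Including the master's batch, the two experiments are at distance $t$.

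The budget is exceeded with probability at most $mt/b\le1/20$. A protocol with radius below $\Delta/2$ would give a test whose two error probabilities sum to at most $2(1/10+1/20)<1-t$. This is impossible. ∎

### S3.2 Logarithm Approximation

Fix $q<1/2$. Put $\nu=3$ if $q<2\sqrt3-3$, and $\nu=2$ otherwise. Then $\nu\arcsin\{q/(1-q)\}<\pi$. Choose $\bar q\in(q,1/2)$ close enough to $q$, and $\tau>0$ small enough, that
$$\nu\arcsin\{\bar q/(1-\bar q)\}+\tau<\pi.\tag{S3.1}$$
Let $\Omega$ consist of all numbers $e^\zeta\prod_{j=1}^\nu(1-\bar q+\bar qz_j)$ with $|\zeta|\le\tau$ and $|z_j|\le1$. Shorter products are included by taking $z_j=1$. Each factor $1-\bar q+\bar qz_j$ is nonzero and has argument at most $\arcsin\{\bar q/(1-\bar q)\}$ in absolute value. By (S3.1), $\Omega$ avoids $(-\infty,0]$, and the principal logarithm of the product is $\zeta+\sum_j\operatorname{Log}(1-\bar q+\bar qz_j)$.

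**Lemma S3 (Polynomials).** *There is $\kappa>0$ such that, for every $\eta\in(0,1]$, some real polynomial $P$ satisfies*
$$P(1)=0,\quad \deg P\le C\log(2/\eta),\quad \|P\|_1\le C\eta^{-\kappa},\quad \sup_\Omega|P-\operatorname{Log}|\le\eta.$$
*For $q<1/6$, suitable $\bar q$ and $\tau$ allow $\kappa=3q/(1-6q)$.*

*Proof.* The union $\Omega^*$ of the segments from 1 to $\Omega$ is a compact subset of $\mathbb C\setminus(-\infty,0]$. By Runge's theorem, $1/z$ is a uniform limit of polynomials there. Thus some polynomial $Q$ has $Q(0)=1$ and $|Q|\le1/2$ on $\Omega^*$. Symmetry under conjugation lets us take real coefficients. Define
$$P(w)=\int_1^w\frac{1-Q(z)^j}{z}\,dz.$$
Then $|P-\operatorname{Log}|\le C\sup_{\Omega^*}|Q|^j$ on $\Omega$, and $\|P\|_1\le2\|Q^j\|_1\le2\|Q\|_1^j$. The smallest sufficient $j\ge1$ proves the first claim with $\kappa=\log_2\|Q\|_1$.

For $q<1/6$, choose $\bar q$ so that $\varrho=(1-3q)/(1-\bar q)^3<1$. A product of three factors lies within $1-(1-\bar q)^3$ of $(1-\bar q)^3$. For small $\tau$, the set $\varrho\Omega^*$ is therefore a compact subset of the disc $|z-(1-3q)|<3q$.

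The real part of $1/(1-z)$ exceeds $1/(6q)$ on this disc and exceeds $1/2$ on the open unit disc. Let $Q$ be a sufficiently long Taylor polynomial of $\exp\{1-1/(1-\varrho z)\}$. Then
$$Q(0)=1,\qquad \sup_{\Omega^*}|Q|<e^{1-1/(6q)},\qquad \sup_{|z|\le1}|Q|<e^{1/2}.$$
Cauchy's estimate and the last strict inequality give $\|Q^j\|_1\le Ce^{j/2}$. The approximation error is at most $Ce^{-j(1-6q)/(6q)}$, which gives the stated $\kappa$. ∎

### S3.3 Telescoping Schemes

Let $L$ be a large integer and $a=1/\log L$. Write $A\preceq B$ if $A\le C(\log L)^CB$. A scheme is a list of tuples $\mathbf x_i$ with real weights $\lambda_i$. We use two schemes.

*Pair scheme.* Begin with $(a)$, with weight $1/(aL)$. For $j=1,\dots,L-1$, append $(ja,-ja)$ with weight $-1/(aL)$, and then $((j+1)a,-ja)$ with weight $1/(aL)$. Put $x_*=aL$.

*Triple scheme.* This requires $\nu=3$ and $L=2^J$. Let $x_j=(-2)^ja$. Take $\mathbf x_0=(a)$ and $\mathbf x_j=(x_{j-1},x_{j-1},x_j)$ for $1\le j\le J$, with $\lambda_j=1/x_j$ for $0\le j\le J$. Put $x_*=x_J$.

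In both schemes, each tuple has sum $\sigma_i\in\{0,a\}$, each value occurs in at most two tuples, and the last tuple has weight $1/x_*$. Counting entries with multiplicity, every function $F$ satisfies
$$\sum_i\lambda_i\sum_{x\in\mathbf x_i}F(x)=\frac{F(x_*)}{x_*}.\tag{S3.2}$$
In particular, $\sum_i\lambda_i\sigma_i=1$.

Choose accuracies $\eta_i\in[1/L,1]$, with $\eta_i=1$ for the last tuple. Let $P_i(w)=\sum_jp_{ij}w^j$ be given by Lemma S3. All degrees are at most $D=\lceil C\log L\rceil$. Finally, choose positive $\mu_i$ and $\Delta\le1$ such that
$$\sum_i\mu_i\le1/4,\qquad \Delta|\lambda_i|\,\|P_i\|_1\le\mu_i.\tag{S3.3}$$
Two sums will control the statistical distances:
$$E_1=\sum_i|\lambda_i|\eta_i,\qquad E_2=\sum_i\lambda_i^2\eta_i^2/\mu_i.$$

### S3.4 Cluster Process

A cluster is a finite multiset of real numbers. Its *trace* is obtained by retaining each point independently with probability $\bar q$. Let $H$ be the signed measure that places mass $\lambda_ip_{ij}$ on the cluster made of $j$ copies of $\mathbf x_i$, for each $i$ and $j\ge1$. Its total variation norm satisfies $\|H\|\le L^C$. Its clusters have at most $3D$ points, and their sums lie in $[0,aD]\subset[0,C]$.

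We also use padding clusters. For tuple $i$, draw an independent uniform number in $\{0,\dots,\lceil3D/\bar q\rceil\}$ for each distinct value, and take that many copies. Add one point to make the sum zero. Call the resulting law $G_i$, and put $G=\sum_i\mu_iG_i$.

For a nonempty multiset $\omega$, let $g_\omega$ be the intensity of trace $\omega$ under $G$. Let $\mathcal I(\omega)$ index the tuples that contain all distinct values of $\omega$. Then $|\mathcal I(\omega)|\le2$, and
$$\mu_i\preceq g_\omega\qquad\text{if }i\in\mathcal I(\omega)\text{ and }|\omega|\le3D.\tag{S3.4}$$
Indeed, an integer $j\le3D$ is a mode of $\mathrm{Bin}(\lfloor j/\bar q\rfloor,\bar q)$, so it has probability at least $c/D$. The required number of copies is drawn with probability at least $c/D$, and the extra point is deleted with probability $1-\bar q$.

For $0\le\vartheta\le\Delta$, draw a Poisson process of clusters with intensity
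$$G+(\Delta-\vartheta)H^-+\vartheta H^+.\tag{S3.5}$$
Let $S$ be the sum of all its points, and let $n_\omega$ count the clusters with nonempty trace $\omega$. Let $\Pi_\vartheta$ be the joint law of these counts and $y=S-\vartheta+\varepsilon'$, where $\varepsilon'\sim N(0,1)$ is independent.

**Lemma S4 (Hidden shift).** *We have $\mathrm{TV}(\Pi_0,\Pi_\Delta)\preceq\Delta E_1$ and $\mathrm{Hel}^2(\Pi_0,\Pi_\Delta)\preceq\Delta^2E_2$.*

*Proof.* We compute the score of the path and bound it through its generating function.

*Score.* Padding clusters have sum zero. Hence $\Pi_\vartheta=\Pi^\circ*R_\vartheta$ for a probability law $R_\vartheta$, where under $\Pi^\circ$ the variables $n_\omega\sim\mathrm{Poisson}(g_\omega)$ and $y\sim N(0,1)$ are independent. Write $\Sigma(\mathbf c)$ for the sum of a cluster, and define
$$h_\omega(y)=\int e^{\Sigma(\mathbf c)y-\Sigma(\mathbf c)^2/2}\,\mathbb P(\text{trace}=\omega\mid\mathbf c)\,H(d\mathbf c),$$
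$$h_*(y)=\int\big\{e^{\Sigma(\mathbf c)y-\Sigma(\mathbf c)^2/2}-1\big\}H(d\mathbf c)-y.$$
Adding a cluster with sum $\sigma$ and trace $\omega$ multiplies the density of $\Pi^\circ$ by $(n_\omega/g_\omega)e^{\sigma y-\sigma^2/2}$. The first factor is omitted for an empty trace. The intensity (S3.5) has derivative $H$, so differentiating the compound Poisson series and the Gaussian shift gives
$$\frac{d\Pi_\vartheta}{d\vartheta}=(\psi\,\Pi^\circ)*R_\vartheta,\qquad \psi=h_*(y)+\sum_{\omega\ne\varnothing}\Big(\frac{n_\omega}{g_\omega}-1\Big)h_\omega(y).$$
The sum runs over traces of clusters of $H$. These have $\mathcal I(\omega)\ne\varnothing$ and $|\omega|\le3D$, so $g_\omega>0$.

The score of $\Pi_\vartheta$ is thus a conditional expectation of $\psi$. Jensen's inequality and integration over $\vartheta$ give
$$\mathrm{TV}\le\Delta\Big(\|h_*\|+2\sum_\omega\|h_\omega\|\Big),\qquad \mathrm{Hel}^2\le\Delta^2\Big(\|h_*\|^2+\sum_\omega\frac{\|h_\omega\|^2}{g_\omega}\Big),\tag{S3.6}$$
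where the norms are in $L_2\{N(0,1)\}$.

*Generating function.* Obtain $\widehat h(t)$ from $h(y)$ by replacing $e^{\sigma y-\sigma^2/2}$ with $e^{\sigma t}$ and the linear term $y$ with $t$. If $\zeta$ is a standard complex Gaussian variable, then
$$\|h\|^2=\mathbb E|\widehat h(\zeta)|^2.\tag{S3.7}$$
This is the Bargmann isometry. It follows because both families of exponentials have inner products $e^{\sigma\sigma'}$, and the linear terms are their derivatives at $\sigma=0$.

Put $w_i=e^{t\sigma_i}\prod_{x\in\mathbf x_i}(1-\bar q+\bar qz_x)$ and
$$\Phi(t,z)=\sum_i\lambda_iP_i(w_i)-t.$$
For nonempty $\omega$, the coefficient of $\prod_{x\in\omega}z_x$ in $\Phi$ is $\widehat h_\omega(t)$. Since $P_i(1)=0$, we also have $\Phi(t,\mathbf 1)=\widehat h_*(t)$.

*Cancellation.* If $|t|\le\tau\log L$ and all $|z_x|\le1$, then $w_i\in\Omega$. By (S3.1) and (S3.2),
$$\Phi(t,z)=\sum_i\lambda_i\{P_i(w_i)-\operatorname{Log}w_i\}+\frac{\operatorname{Log}(1-\bar q+\bar qz_{x_*})}{x_*}.$$
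Assign the final term to the last tuple, whose accuracy is one. The term for tuple $i$ is then holomorphic, involves only $t$ and that tuple's variables, and is bounded by $C|\lambda_i|\eta_i$. Cauchy's estimate gives
$$|\widehat h_\omega(t)|\le C\sum_{i\in\mathcal I(\omega)}|\lambda_i|\eta_i,\qquad |\widehat h_*(t)|\le CE_1.\tag{S3.8}$$

For arbitrary $t$, these functions are bounded by $L^Ce^{C|t|}$. Since $\mathbb P(|\zeta|>\tau\log L)=e^{-\tau^2\log^2L}$, the remaining part of (S3.7) is smaller than every fixed power of $1/L$. Each $|\lambda_i|\eta_i$ is at least $L^{-2}$. Thus the bounds (S3.8) also hold for $\|h_\omega\|$ and $\|h_*\|$.

Each tuple accounts for at most $(3D+1)^2$ traces in (S3.6). The lemma follows from (S3.4) and the Cauchy–Schwarz bound $E_1^2\le E_2\sum_i\mu_i$. ∎

### S3.5 Regression Laws

Fix a large constant $A$, and let $s_0=\lceil A(\bar q-q)^{-2}\log L\rceil$. Assume $s\ge s_0+1$. Give every point of the cluster process an independent uniform label in $\{2,\dots,s_0+1\}$. Let $U_l$ be the sum of the points with label $l$, with $U_l=0$ for other coordinates.

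Take an independent vector $\xi$ with independent entries, where $\xi_1$ is a random sign and $\xi_2,\dots,\xi_p$ are standard Gaussian. Define
$$X=\xi+\xi_1\sqrt{s_0}\,U,\qquad \theta_\vartheta=(-\vartheta,\underbrace{s_0^{-1/2},\dots,s_0^{-1/2}}_{s_0},0,\dots,0),\qquad \varepsilon=\xi_1\varepsilon'.$$
Then $\theta_\vartheta\in\Theta$, $\mathbb EX=0$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The response is
$$Y=\xi_1(S-\vartheta+\varepsilon')+s_0^{-1/2}\sum_{l=2}^{s_0+1}\xi_l.$$
Let $Q_\vartheta$ be the law of the masked record.

*Distances.* Condition on the mask, and let $\widehat q$ be the observed fraction of the $s_0$ labels. Each point lands on an observed coordinate independently with probability $\widehat q$. If $\widehat q\le\bar q$, the record can be simulated from $\Pi_\vartheta$ without knowing $\vartheta$. Retain each trace point with probability $\widehat q/\bar q$, give it a uniform observed label, and generate $\xi$.

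Hoeffding's inequality gives $\mathbb P(\widehat q>\bar q)\le L^{-A}$. On those masks, the squared Hellinger distance is at most 2. The total variation distance is at most $\Delta(\|H\|+1)$, by coupling the Poisson processes and the Gaussian shifts. Since $E_1\ge1/L$, Lemma S4 gives, for large $A$,
$$\mathrm{TV}(Q_0,Q_\Delta)\preceq\Delta E_1,\qquad \mathrm{Hel}^2(Q_0,Q_\Delta)\preceq\Delta^2E_2+L^{-A}.\tag{S3.9}$$

*Class membership.* By (S3.3), the clusters arising from tuple $i$ have total intensity at most $2\mu_i$. There is no cluster with probability at least $e^{-1/2}$. For any unit vector $v$, the variable $v^\top\xi$ has variance one and fourth moment at most 3. The Paley–Zygmund inequality gives
$$\mathbb P(|v^\top X|\ge1/2)\ge\tfrac3{16}e^{-1/2}>1/10.$$

Let $R_i=\max_{x\in\mathbf x_i}|x|/a$. The absolute values in a cluster arising from tuple $i$ sum to at most $CaDR_i\le CR_i$. Consequently,
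$$|v^\top X|\le|v^\top\xi|+Z,\qquad Z=C\sqrt{\log L}\sum_iR_iN_i,\tag{S3.10}$$
where the $N_i$ are independent Poisson variables with means at most $2\mu_i$. We have $\|v^\top\xi\|_{L_k}\le2\sqrt k$ and $\|v^\top\xi\|_{\psi_2}\le3$. It therefore suffices to bound the relevant norm of $Z$ by one. A Poisson variable with mean $\mu\le1$ has $L_k$ norm at most $C\mu^{1/k}$.

### S3.6 Parameter Choices

*Proof of Theorem 2.* Throughout, $C'$ is a sufficiently large constant. The assumptions on $\ell$ and $\ell_0$ make $L$ large, and those on $s$ ensure $s\ge s_0+1$. Each case ends with Lemma S2.

*Pair scheme.* Take $\eta_i=1/L$ and $\mu_i=\mu/L$, except that the last tuple has $\eta_i=1$ and $\mu_i=\mu$. Then
$$\sum_i\mu_i\le3\mu,\qquad E_1\preceq1/L,\qquad E_2\preceq1/(L^2\mu).$$
For small $\mu$, condition (S3.3) holds when $\Delta\le c\mu L^{-\kappa}/\log L$. In (S3.10), $Z$ is at most $CL\sqrt{\log L}$ times a Poisson variable with mean at most $6\mu$.

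For $\mathcal P_k$, choose
$$\mu=(L\log L)^{-k},\qquad \Delta=L^{-k-\kappa}(\log L)^{-C'}.$$
Then $\|Z\|_{L_k}\le1$, and (S3.9) gives
$$\mathrm{TV}(Q_0,Q_\Delta)\le L^{-k-\kappa-1}/20,\qquad \mathrm{Hel}(Q_0,Q_\Delta)\le L^{-1-k/2-\kappa}/40.$$
The choice $L=\lceil(n/\alpha)^{1/(k+\kappa+1)}\rceil$ proves (i). The choice $L=\lceil\rho_0^{-1/(1+k/2+\kappa)}\rceil$ proves the first claim in (iv).

For (iii), choose
$$\mu=(\alpha/n)^{2/3},\qquad L=\lfloor c\sqrt{\ell/\log\ell}\rfloor,\qquad \Delta=(\alpha/n)L(\log L)^{-C'}.$$
Condition (S3.3) holds because $e^{\ell/3}$ exceeds every fixed power of $L$ for large $\ell$. Modify both designs by discarding all clusters whenever there are two or more, and generate $Y$ from the modified design. This changes each record law by at most $36\mu^2$ in total variation. By (S3.9), the modified laws are at distance at most $\alpha/(20n)$.

The probability of having no cluster has not decreased. For small $c$, we now have $Z^2\le CL^2\log L\le\ell/2$, and $Z=0$ outside an event of probability at most $6\mu$. Hence $\mathbb Ee^{Z^2}\le1+6e^{-\ell/6}\le2$. Both laws belong to $\mathcal P_{\rm sg}$, proving (iii).

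*Triple scheme.* Here $R_j=2^j$ and $|\lambda_j|=2^{-j}\log L$. Take $\mu_j=2^{-jk}(\log L)^{-2k}$. Minkowski's inequality in (S3.10) gives $\|Z\|_{L_k}\le C(\log L)^{-1/2}\le1$. Condition (S3.3) holds if
$$\Delta\le(\log L)^{-C'}\min_j2^{j(1-k)}\eta_j^\kappa.$$

For (ii), take $\eta_j=2^j/L$. Then $E_1\preceq1/L$, and the minimum equals $L^{1-k}$ because $k\ge\kappa+1$. With $\Delta=L^{1-k}(\log L)^{-C'}$, we obtain $\mathrm{TV}(Q_0,Q_\Delta)\le L^{-k}/20$. Take $L$ to be the least power of two above $(n/\alpha)^{1/k}$.

For the last claim in (iv), let $k=1$ and $\eta_j=(2^j/L)^{1/2}$. Then $E_2\preceq1/L$, and the minimum equals $L^{-\kappa/2}$. With $\Delta=L^{-\kappa/2}(\log L)^{-C'}$, we obtain $\mathrm{Hel}(Q_0,Q_\Delta)\le L^{-(1+\kappa)/2}/40$. Take $L$ to be the least power of two above $\rho_0^{-2/(1+\kappa)}$. The resulting exponent is $\kappa/(1+\kappa)=3q/(1-3q)$. ∎

### S3.7 Proofs of the Corollaries

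Every class contains the model $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$. The Kullback–Leibler divergence per complete record is $\|\theta-\theta'\|_2^2/2$, and masking cannot increase it. Lemma S2 gives $\mathcal R\ge c\rho_0$.

For each $r\le1$, the sparse Varshamov–Gilbert bound provides at least $e^{cd}$ vectors in $\Theta$ with norms at most $r$ and pairwise distances at least $cr$. For large $d$, Fano's inequality gives $\mathcal R\ge c\min\{1,\sqrt{d/N}\}$, as in Raskutti, Wainwright and Yu (2011). Bounded $d$ is covered by the term $N^{-1/2}$ in $\rho_0$. Thus, for every $q$,
$$\mathcal R(\mathcal P)\ge c\min\{1,\rho\}.$$
Together with Theorems 1 and 2, this proves Corollary 2 and the first claim of Corollary 1. Note that $\kappa\le1$ when $q\le1/9$.

For the remaining claims, fix $n$ and take $m=j^3$, $b=j^2$, and $s=p=\lceil C\log(nj)\rceil$. Then $\alpha=1/j$, and $\rho\le2/(j\sqrt n)$ for large $j$. By Theorem 2(iii), $\mathcal R(\mathcal P_{\rm sg})/\rho\to\infty$. By Theorem 2(i), $\mathcal R(\mathcal P_k)/\rho\ge j^c$ for large $j$, whereas $s$ and $\log(Np)$ are $O(\log j)$. ∎
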